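# Closed Forms in Log-Concave Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of the log-concave maximum likelihood estimate is piecewise linear. If it has one piece on the real line, it can be written with a generalized Lambert function. We determine, in every dimension, which subdivisions admit such a formula. Factor the subdivision into indecomposable ones, and let $k$ be the largest rank of a factor, where the rank is the dimension of its space of piecewise linear functions modulo constants. As a function of the weights, the estimate is composed of analytic functions of $k$ variables. We prove that it cannot be composed of smooth functions of fewer variables, even with the help of algebraic functions, integrals, linear differential equations and polynomial-exponential systems of fewer than $k$ equations. Hence a Lambert formula exists only for one cell on a parallelepiped. We also show that every triangulation with at least three vertices defines its own special function, which cannot be obtained from the estimators of non-isomorphic subdivisions of the same rank.

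**Contents.** 1 Introduction · 2 Geometry of the critical equations · 3 Poles and transcendence degrees · 4 Closed-form solutions

## 1 Introduction

Shape constraints make it possible to estimate a density without choosing a parametric family or a bandwidth. Log-concavity is one of the best studied of these constraints, see the survey [20]. Its maximum likelihood estimator is determined by finitely many real numbers, so one can ask for formulas for them.

Let $X=(x_1,\dots,x_n)$ affinely span $\mathbb R^d$, let $P=\operatorname{conv}(X)$, and let $w_1,\dots,w_n$ be positive weights with sum one. The *maximum likelihood estimate* $\hat f_w$ is the log-concave density that maximizes
$$\sum_{i=1}^n w_i\log f(x_i).$$
It is unique and supported on $P$. Its logarithm is piecewise linear, and the regions of linearity form a regular subdivision of $X$ [8, 17]. The weights that give a fixed regular subdivision $\Delta$ form the *chamber* of $\Delta$. Every chamber has nonempty interior [17, Theorem 1.2].

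Exact solutions were first studied by Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea [10]. They wrote the critical equations as a polynomial-exponential system. For one cell on the line they solved it with the generalized Lambert function of [14], see [10, Proposition 3.9]. For two cells they reached a system of two equations [10, Section 3.3]. They suggested that closed forms would be hard to find and turned to numerical certification.

**Example 1.1.** Let $X=(2,5,7)$ and consider the subdivision into two cells. Its chamber contains $w=(\frac13,\frac12,\frac16)$ by [10, Example 4.12]. Put $\theta_1=\log(\hat f_w(2)/\hat f_w(5))$, $\theta_2=\log(\hat f_w(7)/\hat f_w(5))$ and $\psi(t)=(e^t-1)/t$. The critical equations are
$$3\psi'(\theta_1)=w_1\big(3\psi(\theta_1)+2\psi(\theta_2)\big),\qquad 2\psi'(\theta_2)=w_3\big(3\psi(\theta_1)+2\psi(\theta_2)\big).$$
Can they be solved by nesting Lambert functions? If not, would some other special function of one variable suffice? And once they are solved, does the solution help with $X=(2,5,8)$?

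The aim of this paper is to decide such questions for arbitrary subdivisions. We measure a formula by its *width*. Roughly, this is the largest number of variables in the arbitrary smooth functions that it uses, or of equations that it solves at once. Algebraic functions, integrals and linear differential equations are free of charge.

First, Theorem 4.2 computes the width of the estimator on every chamber. It is the largest rank of an indecomposable factor of the subdivision. For a triangulation, this is the number of vertices minus one. Second, Corollary 4.3 deduces that Lambert formulas exist exactly for one cell on a parallelepiped. Third, Theorem 4.5 shows that an indecomposable rational subdivision of rank at least two cannot be solved using the solutions of other subdivisions of that rank, unless one of them is isomorphic to it. All results are unconditional.

Earlier impossibility results for Lambert-type equations concern one equation and Liouvillian functions [18, 6]. For sparse polynomial systems, solvability by radicals is related to polytopes in [9]. Counting the variables in a formula goes back to Hilbert's thirteenth problem. Continuous functions of one variable always suffice [12], so some regularity must be required. Ostrowski [16] exhibited a function that is not composed of algebraic functions and analytic functions of one variable. His argument needs a function that satisfies no algebraic differential equation, so it does not apply to $\hat f_w$. Stepanova [21] constructed differentially algebraic functions that are not composed of analytic functions of one variable and addition.

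Our towers of fields are modelled on those used for the irreducibility of Painlevé equations [15, 7]. The use of flat differential forms is due to Ax [2], and related consequences of his method appear in [11, 1]. The new ingredient is geometric. Each edge of the subdivision produces a pole of rank one in the covariance matrix, and these poles detect product decompositions.

## 2 Geometry of the critical equations

Let $\Delta$ be a regular subdivision of a $d$-dimensional polytope $P$. Thus its cells are the maximal regions of linearity of a concave piecewise linear function. The faces, edges and vertices of $\Delta$ are those of its cells.

**Definition 2.1.** Let $W$ be the space of continuous functions on $P$ that are affine on each cell. The *rank* of $\Delta$ is $\dim W-1$.

We call $\Delta$ *decomposable* if, in suitable affine coordinates, its cells are the products of the cells of two regular subdivisions of positive dimension.

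Two subdivisions are *isomorphic* if there is a homeomorphism of their polytopes that maps cells affinely onto cells and multiplies all volumes by the same factor.

On a product, every function in $W$ is a sum of functions on the factors, because its mixed differences vanish on each cell. Hence ranks add.

**Example 2.2.** A subdivision that has a simplex among its cells is indecomposable. A triangulation with $k+1$ vertices has rank $k$, and a single cell has rank $d$. The only subdivision of rank one is a segment with one cell. Two subdivisions of segments are isomorphic if and only if their sequences of cell lengths are proportional, up to reversal.

Let $k$ be the rank. Fix a vertex $v_0$ and a basis $1,T_1,\dots,T_k$ of $W$ with $T_i(v_0)=0$. This gives a map $T:P\to\mathbb R^k$. Since the coordinate functions lie in $W$, there is an affine map $\pi:\mathbb R^k\to\mathbb R^d$ with $\pi\circ T=\mathrm{id}$. Put
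$$Z(\theta)=\int_P e^{\theta\cdot T(x)}dx,\qquad \Phi=\log Z,\qquad m=\nabla\Phi,\qquad H=\nabla^2\Phi .$$
For real $\theta$, these $m$ and $H$ are the mean and covariance of $T$ under the density $f_\theta=e^{\theta\cdot T}/Z(\theta)$. So $H$ is positive definite, and $m$ maps $\mathbb R^k$ onto an open set with an analytic inverse $\vartheta_\Delta$. Isomorphic subdivisions have the same $\vartheta_\Delta$ in corresponding bases.

If $w$ lies in the chamber of $\Delta$, then $\log\hat f_w$ bends strictly along every interior wall. It therefore stays concave under small perturbations in $W$. It follows that $\hat f_w=f_\theta$, where $\theta$ solves the *critical equations*
$$m(\theta)=\sum_{i=1}^n w_iT(x_i).\tag{2.1}$$
A function in $W$ is determined by its values at the vertices. So the right hand side is a surjective affine function on the hyperplane $\sum w_i=1$.

An edge $vv'$ has the *edge vector* $e=T(v')-T(v)$. The edge vectors span $\mathbb R^k$. They generate a group $\Gamma\cong\mathbb Z^N$, with $N\ge k$, that contains every $T(v)$. We call $\Delta$ *rational* if $N=k$. This holds if the vertices lie in $\mathbb Q^d$, and it holds for every triangulation.

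**Lemma 2.3.** *No three of the points $T(v)$ are collinear. Moreover,*
$$Z(\theta)=\sum_v c_v(\theta)\,e^{\theta\cdot T(v)},$$
*where $v$ runs over the vertices and $c_v$ is a rational function. The poles of $c_v$ are simple, and they are exactly the hyperplanes $\theta\cdot e=0$ for the edges at $v$.*

*Proof.* By regularity, each face of $\Delta$ is the set on which some function $\theta\cdot T$ is maximal. In particular, each $T(v)$ is an extreme point of $\operatorname{conv}T(P)$. This gives the first claim.

Apply Brion's formula [5, 3] to each cell, triangulating the tangent cones without new rays. It writes $c_v$ as a positive combination of terms $\prod_{i=1}^d(-\theta\cdot e_i)^{-1}$, where $e_1,\dots,e_d$ are linearly independent vectors of edges leaving $v$. Every such edge occurs in some term.

Given one of these edges, with vector $e$, choose $\theta$ so that $\theta\cdot T$ is maximal exactly on it. Then $\theta\cdot e=0$, while $\theta\cdot e'<0$ for all other edges leaving $v$. So the residues of the terms that involve $e$ have the same sign and do not cancel. ∎

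**Lemma 2.4.** *If $H$ is block diagonal with two blocks after a linear change of $T$, then $\Delta$ is decomposable.*

*Proof.* Write $T=(T',T'')$ according to the blocks. Then $Z$ factors, so $T'$ and $T''$ are independent under the uniform distribution on $P$. Taking supports gives $T(P)=\Sigma'\times\Sigma''$. Write $\pi(p',p'')=\pi'(p')+\pi''(p'')$ with $\pi'$ and $\pi''$ affine.

Choose nonempty relatively open sets $U'\subset\Sigma'$ and $U''\subset\Sigma''$ whose product lies in the image of the interior of one cell. The affine hull of $U'\times U''$ is mapped bijectively onto $\mathbb R^d$ by $\pi$. Hence the direction spaces $E'$ of $\pi'(U')$ and $E''$ of $\pi''(U'')$ are complementary.

Let $\ell$ be a linear form that vanishes on $E'$, and let $p''$ maximize $\ell\circ\pi''$ on $\Sigma''$. For $p'\in U'$, the point $\pi(p',p'')$ is a local maximum of $\ell$ on $P$. By convexity it is a global one, so $p'$ maximizes $\ell\circ\pi'$ on $\Sigma'$. The same holds for $-\ell$. Thus $\pi'(\Sigma')$ lies in a translate of $E'$. Likewise, $\pi''(\Sigma'')$ lies in a translate of $E''$.

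So $P$ is a product in coordinates $(x',x'')$ adapted to $E'\oplus E''$. The map $T'$ depends only on $x'$, and $T''$ only on $x''$. Both factors have positive dimension because $T'$ and $T''$ are nonconstant. A concave function that induces $\Delta$ is therefore a sum $h'(x')+h''(x'')$, and its cells are products. ∎

## 3 Poles and transcendence degrees

In this section we study how much a field of functions can contain of the solution of (2.1). For indecomposable $\Delta$, it turns out to contain either everything or nothing, up to algebraic extensions.

### 3.1 The field of the critical equations

Let $L$ be the field of meromorphic functions on $\mathbb C^k$ generated over $\mathbb C$ by the coordinates of $\theta$ and the functions $u^\gamma=e^{\theta\cdot\gamma}$, $\gamma\in\Gamma$. Distinct exponentials are linearly independent over the polynomials, so $L$ is a rational function field in $k+N$ variables. It contains $Z$ and the entries of $m$ and $H$. Its transcendence degree over $\mathbb C(m)$ is $N$.

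For $\eta\in\operatorname{Hom}(\Gamma,\mathbb C)$, let $\partial^\eta$ be the derivation of $L$ with $\partial^\eta\theta=0$ and $\partial^\eta u^\gamma=\eta(\gamma)u^\gamma$. It commutes with $\nabla$. By linearity we also allow $\eta$ to take values in a larger field. For a $\mathbb C$-linear derivation $D$ from $L$ to an extension field, put
$$\omega_\gamma(D)=\frac{Du^\gamma}{u^\gamma}-\gamma\cdot D\theta ,$$
and let $\omega(D)$ be the homomorphism $\gamma\mapsto\omega_\gamma(D)$. Comparing values on generators gives
$$D=(D\theta)\cdot\nabla+\partial^{\omega(D)},\qquad\text{and so}\qquad Dm=H\,D\theta+\partial^{\omega(D)}m.\tag{3.1}$$
Hence there is exactly one derivation that kills $m$ and has $\omega=\eta$, namely
$$\delta_\eta=\partial^\eta-(H^{-1}\partial^\eta m)\cdot\nabla .$$

Let $\Omega$ be the fraction field of $\mathbb C[[z_1,\dots,z_p]]$, with partial derivatives $\partial_1,\dots,\partial_p$. A *differential field* will mean a subfield of $\Omega$ that contains $\mathbb C$ and is closed under all $\partial_i$. Bars denote algebraic closures.

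Fix a vector $\theta(z)$ of power series with real constant term and with Jacobian of rank $k$. Substituting it into analytic germs is injective. Indeed, if a germ maps to zero, then so do all its derivatives, and its Taylor coefficients vanish. We regard $L$ as a subfield of $\Omega$ in this way. Note that $\omega(\partial_i)=0$.

For the rest of the section, $K$ is a differential field that contains the entries of $m$. Then $KL$ is a differential field as well. Choose $K$-linear combinations $D_1,\dots,D_k$ of the $\partial_i$ such that $(D_im_j)$ is the identity matrix. For $b\in K^k$, put $D_b=\sum b_iD_i$. By (3.1), we have $D_b\theta=H^{-1}b$.

**Definition 3.1.** The field $K$ is *free* if $KL$ has transcendence degree $N$ over $K$. Equivalently, every $\delta_\eta$ extends to an element of $\operatorname{Der}(KL/K)$.

We use two classical results, for fields of characteristic zero.

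**Theorem 3.2** (Rosenlicht [19, Proposition 4]). *Let $F_0\subset F$ be fields, let $c_1,\dots,c_r\in F_0$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_r\in F^*$ and $y\in F$. If $\sum c_j\,Du_j/u_j=Dy$ for all $D\in\operatorname{Der}(F/F_0)$, then $u_1,\dots,u_r,y$ are algebraic over $F_0$.*

**Theorem 3.3** (Ax [2, Theorem 3]). *Let $D$ be a derivation of a field with constant field $C$. Suppose that $u_j\ne0$ and $Du_j=u_j\,Dy_j$ for $j=1,\dots,r$, and that the $Dy_j$ are linearly independent over $\mathbb Q$. Then $C(y_1,u_1,\dots,y_r,u_r)$ has transcendence degree at least $r+1$ over $C$.*

### 3.2 Poles of the covariance matrix

**Lemma 3.4.** *Let $e$ be an edge vector and put $\varepsilon=\theta\cdot e$. Suppose that $\delta_\eta$ extends to an element of $\operatorname{Der}(KL/K)$ for some $\eta$ with $\eta(e)\neq0$. Then $\overline{KL}$ has a valuation that is trivial on $\overline K$ and satisfies*
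$$\varepsilon\equiv0,\qquad \varepsilon H\equiv\alpha\,ee^{\mathsf T}\tag{3.2}$$
*modulo the maximal ideal of the valuation ring, with a unit $\alpha$. If $\Delta$ is rational, there is also a unit $\beta$ such that*
$$\varepsilon^2\,\partial^\zeta m\equiv\beta\,\zeta(e)\,e\qquad\text{for all }\zeta\in\operatorname{Hom}(\Gamma,\mathbb C).\tag{3.3}$$

We first show where the valuation comes from in the smallest case.

**Example 3.5.** For one cell on $[0,1]$ we have $Z=(u-1)/\theta$, where $u=e^\theta$. A short computation gives
$$u=\frac{1+m\theta}{1-(1-m)\theta},\qquad H=m(1-m)+\frac{1-2m}{\theta}.$$
For fixed $m\ne\frac12$, the first equation defines a curve in the $(\theta,u)$-plane. On this curve, $H$ has a pole at $(0,1)$. That point is the spurious double root created by clearing denominators, which appears as a double branch in [10, Section 3.2]. Near it, $\log u-\theta$ is of order $\theta^2$.

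*Proof of Lemma 3.4.* Replace $u^\gamma$ by $\exp(\theta\cdot\gamma+s\eta(\gamma))$, where $s$ is a new variable. This embeds $L$ in the meromorphic functions of $(\theta,s)$, since setting $s=0$ recovers $L$. It turns $\partial^\eta$ into $\partial/\partial s$. We write $Z(\theta,s)$ for the image of $Z$.

Let $\rho_v$ be the restriction of $\varepsilon c_v$ to the hyperplane $\varepsilon=0$. By Lemma 2.3, it is nonzero exactly when $v$ lies on an edge $vv'$ whose vector is parallel to $e$. On the hyperplane we then have $e^{\theta\cdot T(v)}=e^{\theta\cdot T(v')}$, and no third vertex gives the same exponential. Since $Z(\theta)$ is entire, $\rho_v+\rho_{v'}=0$. Therefore the restriction of $\varepsilon\,\partial^\zeta Z$ to $\varepsilon=s=0$ is
$$R_\zeta=\sum_{vv'}\zeta\big(T(v)-T(v')\big)\,\rho_v\,e^{\theta\cdot T(v)},$$
summed over these edges. The exponentials in this sum are distinct, so $R_\eta\ne0$. If $\Delta$ is rational, then parallel edge vectors have rational ratios, and $R_\zeta=\zeta(e)R_\eta/\eta(e)$.

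Choose a real point $\theta^0$ of the hyperplane that lies on no other polar hyperplane and has $R_\eta(\theta^0)\neq0$. Near $(\theta^0,0)$ the function $\varepsilon Z(\theta,s)$ is holomorphic. Hence
$$Z(\theta,s)=Z(\theta)\,(1+sq/\varepsilon),$$
where $q$ is holomorphic and equals $R_\eta/Z$ on $\varepsilon=s=0$.

Now differentiate $\log Z(\theta,s)$ with respect to $\theta$, and afterwards substitute $s=\tau\varepsilon^2$. Near $(\theta,\tau)=(\theta^0,0)$, the images of $m$, $H$ and $\partial^\zeta m$ satisfy
$$m=\nabla\Phi(\theta)-\tau q\,e+O(\varepsilon),\qquad \varepsilon H=2\tau q\,ee^{\mathsf T}+O(\varepsilon),\qquad \varepsilon^2\partial^\zeta m=-\frac{R_\zeta}{Z}\,e+O(\varepsilon).$$
Here $O(\varepsilon)$ stands for $\varepsilon$ times a holomorphic function. So the order of vanishing along $\varepsilon=0$ is a valuation on $L$ that satisfies (3.2). In the rational case it also satisfies (3.3).

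The functions $(m,\varepsilon)$ are local coordinates at $(\theta^0,0)$. Indeed, a tangent vector $(\dot\theta,\dot\tau)$ killed by their differentials satisfies $e\cdot\dot\theta=0$ and $\nabla^2\Phi(\theta^0)\dot\theta=\dot\tau q\,e$. Positive definiteness gives $\dot\theta=0$, and then $\dot\tau=0$.

In these coordinates, $\delta_\eta$ is a nonzero meromorphic vector field that kills $m$. It is therefore a multiple of $\partial/\partial\varepsilon$. So every element of the field $E=\ker\delta_\eta\subset L$ is a function of $m$ alone, and the valuation is trivial on $E$.

Finally, let $t$ be a transcendence basis of $KE$ over $E$. By the Wronskian criterion, the constants of $\delta_\eta$ in $KL$ are linearly disjoint from $L$ over $E$. Thus $t$ is algebraically independent over $L$. The Gauss extension of our valuation to $L(t)$ is trivial on $E(t)$. Any further extension to $\overline{KL}$ is trivial on $\overline{E(t)}\supset\overline K$. ∎

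We record the first consequence. Under the hypothesis of Lemma 3.4,
$$H\xi=b\ \text{ with }\ \xi,b\in\overline K^k\qquad\Longrightarrow\qquad e\cdot\xi=0.\tag{3.4}$$
Indeed, multiplying by $\varepsilon$ gives $e\cdot\xi\equiv0$, and the valuation is trivial on $\overline K$.

**Corollary 3.6.** *Let $K$ be free, and let $\xi,b\in\overline K^k$.*

1. *If $H\xi=b$, then $\xi=b=0$.*
2. *If $\Delta$ is rational and $H\xi+\partial^\zeta m=b$ with $\zeta\in\operatorname{Hom}(\Gamma,\overline K)$, then $\zeta$, $\xi$ and $b$ are zero.*
3. *If $\Delta$ is indecomposable and $S$ is a matrix over $\overline K$ such that $SH$ is symmetric, then $S$ is scalar.*

*Proof.* Since $K$ is free, Lemma 3.4 applies to every edge. Part 1 follows from (3.4), because the edge vectors span $\mathbb R^k$.

For part 2, multiply by $\varepsilon^2$. Then (3.2) and (3.3) give $\zeta(e)=0$ for every edge vector $e$. So $\zeta=0$, and part 1 applies.

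In part 3, (3.2) shows that $See^{\mathsf T}$ is symmetric. Hence every edge vector is an eigenvector of $S$. In a basis of edge vectors, $S$ is diagonal. The identity $SH=HS^{\mathsf T}$ then makes $H$ block diagonal, with one block for each eigenvalue. By Lemma 2.4 there is only one eigenvalue. ∎

### 3.3 Indecomposable subdivisions

**Proposition 3.7.** *If $\Delta$ is indecomposable, then either $K$ is free or $L$ is algebraic over $K$.*

*Proof.* By (3.1), the map $D\mapsto\omega(D)$ embeds $\operatorname{Der}(KL/K)$ in $\operatorname{Hom}(\Gamma,KL)$. If $D$ lies in $\operatorname{Der}(KL/K)$, then so does $[\partial_i,D]$. Since $\omega(\partial_i)=0$, we have
$$\omega([\partial_i,D])=\partial_i\,\omega(D).$$
So the image is stable under the $\partial_i$. Its reduced echelon basis is constant, because the derivative of a basis vector lies in the image and vanishes in all pivot positions. Thus the image is spanned by a complex subspace $\mathcal A\subset\operatorname{Hom}(\Gamma,\mathbb C)$. For $\eta\in\mathcal A$, the derivation $\delta_\eta$ extends to $KL$ over $K$. We must show that $\mathcal A$ is zero or everything. Suppose that it is neither.

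Let $V_1\subset\mathbb R^k$ be the span of all $\gamma\in\Gamma$ such that $u^\gamma$ is algebraic over $K$. Some nonzero element of $\Gamma\otimes\mathbb C$ is annihilated by $\mathcal A$. Write it as $\sum\gamma_j\otimes c_j$, with nonzero $\gamma_j\in\Gamma$ and with the $c_j$ linearly independent over $\mathbb Q$. Then $\sum c_j\omega_{\gamma_j}$ vanishes on $\operatorname{Der}(KL/K)$. By Theorem 3.2, each $u^{\gamma_j}$ is algebraic over $K$, so $V_1\neq0$.

In the same way, every edge vector annihilated by $\mathcal A$ lies in $V_1$. Let $V_2$ be the span of the remaining edge vectors. Then $V_1+V_2=\mathbb R^k$, and $V_2\ne0$ because $\mathcal A\neq0$.

If $u^\gamma$ is algebraic over $K$, then so are the entries $D_iu^\gamma/u^\gamma$ of $H^{-1}\gamma$. By (3.4), we have $e\cdot H^{-1}\gamma=0$ for each remaining edge vector $e$. So $V_1$ and $V_2$ are orthogonal for the positive definite form $H(\theta)^{-1}$, for every real $\theta$. They are therefore complementary, and $H$ is block diagonal in an adapted basis. This contradicts Lemma 2.4. ∎

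The next result rules out the second alternative for fields obtained from linear differential equations. Passing to independent copies, as in its proof, is a standard device in the model theory of differential fields.

**Proposition 3.8.** *Let $K$ be free and let $0\ne b\in K^k$. Suppose that $Y\in\Omega^\ell$ satisfies $D_bY=BY$ for a matrix $B$ over $K$. Then $L$ is not algebraic over $K(Y)$.*

*Proof.* Write $D=D_b$. By Corollary 3.6(1), the vector $D\theta=H^{-1}b$ is not algebraic over $K$. So there is $\gamma\in\Gamma$ such that, for $y=\theta\cdot\gamma$, the element $Dy$ is transcendental over $K$.

Suppose that $y$ and $u=u^\gamma$ are algebraic over $K(Y)$. Then they are algebraic over $\mathbb Q(a_1,\dots,a_{\ell'},Y)$ for finitely many $a_j\in K$.

Let $F=\overline K(Y)L$. Its $r$-fold tensor power over $\overline K$ is a domain, and $D$ extends to the fraction field by the Leibniz rule. Let $C$ be the field of constants of this extension, and let $Y_j,y_j,u_j$ be the $r$ copies of $Y,y,u$.

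The vectors $Y_j$ solve one linear system of size $\ell$, so they span a $C$-vector space of dimension at most $\ell$. Hence $C(y_1,u_1,\dots,y_r,u_r)$ has transcendence degree at most $\ell^2+\ell'$ over $C$. On the other hand, $Dy_1,\dots,Dy_r$ are algebraically independent over $\overline K$. By Theorem 3.3, the transcendence degree is at least $r+1$. For large $r$ this is a contradiction. ∎

## 4 Closed-form solutions

Fix an interior point $w^0$ of the chamber of $\Delta$. Let $z_1,\dots,z_{n-1}$ be affine coordinates on the hyperplane $\sum w_i=1$, centred at $w^0$. We identify functions of $w$ with their Taylor series in $\Omega$.

### 4.1 The number of variables

**Definition 4.1.** An *$r$-tower* is a finite chain of differential fields that starts with $\mathbb C(z)$. Each field arises from the previous one, $K$, by one of the following steps.

- **(S)** Take any formal power series $\varphi$ in $r$ variables and power series $a_1,\dots,a_r\in K$ without constant term. Adjoin the values of $\varphi$ and of all its partial derivatives at $(a_1,\dots,a_r)$.
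- **(E)** Pass to a differential field of transcendence degree at most $r$ over $K$.
- **(L)** Adjoin the entries of a vector $Y$, of any size, such that $\partial_iY=B_iY$ for all $i$, with matrices $B_i$ over $K$.

The *width* of a function is the least $r$ such that it lies in an $r$-tower.

This notion of formula is generous. Step (S) covers every analytic or $C^\infty$ function of $r$ variables, by passing to Taylor series. Step (L) covers exponentials, logarithms, primitives, and holonomic functions of any number of variables away from their singularities.

Step (E) covers algebraic functions of any number of variables. It also covers nonsingular solutions $g$ of $r$ polynomial equations in $g_1,\dots,g_r,e^{g_1},\dots,e^{g_r}$ over $K$. Indeed, the equations bound the transcendence degree of $K(g,e^g)$ by $r$, and implicit differentiation shows that this field is differential. In particular, a generalized Lambert function with any number of parameters is a step of type (E) with $r=1$.

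**Theorem 4.2.** *Write $\Delta$ as a product of indecomposable subdivisions, and let $k$ be the largest rank of a factor. For every $x\in P$, the function $w\mapsto\hat f_w(x)$ has width exactly $k$ at every interior point of the chamber of $\Delta$.*

*Proof.* Choose $T$ by joining bases for the factors. Then $Z$ factors, and (2.1) splits into one system for each factor. So $\hat f_w(x)$ is a product of analytic functions, each of at most $k$ affine forms in $w$. Its width is at most $k$.

For the lower bound, apply Section 3 to a factor of rank $k$. From now on $T,\theta,m,H,L$ refer to this factor, and $\theta(z)$ is its solution of (2.1). The entries of $m$ are part of an affine coordinate system in $z$, and elements of $L$ do not depend on the other coordinates. So $\mathbb C(z)$ is free.

We claim that every field in a $(k-1)$-tower is free. Let $K\subset K'$ be one step, with $K$ free. If $K'$ is not free, then $L$ is algebraic over $K'$ by Proposition 3.7. We consider the three types of step.

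- For (E), this is impossible, because $KL$ has transcendence degree $N\ge k$ over $K$.
- For (L), we have $K'=K(Y)$, and $D_1Y=BY$ for a matrix $B$ over $K$. This contradicts Proposition 3.8.
- For (S), the $k-1$ linear equations $D_ba_j=0$ have a nonzero solution $b\in K^k$. Then $D_b$ kills all the adjoined elements. So $L$ is algebraic over $K(Y)$ for a finite vector $Y$ with $D_bY=0$. This again contradicts Proposition 3.8.

This proves the claim. Now suppose that $\hat f_w(x)$ lies in a free field $K$. Differentiate $\log\hat f_w(x)$ with respect to $m$, keeping the means of the other factors fixed. This gives
$$H^{-1}\big(T(x')-m\big)\in K^k,$$
where $x'$ is the component of $x$ in our factor. The vector $T(x')-m$ is a nonzero element of $K^k$. This contradicts Corollary 3.6(1). ∎

**Corollary 4.3.** *The following are equivalent.*

1. *On some open subset of the chamber, $\hat f_w(x)$ is composed of elementary, algebraic and generalized Lambert functions.*
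2. *At some interior point of the chamber, $\hat f_w(x)$ has width at most one.*
3. *The polytope $P$ is a parallelepiped and $\Delta$ has one cell.*

*Proof.* A formula as in (1) gives a 1-tower at a general point, so (1) implies (2). By Theorem 4.2, (2) means that all factors have rank one. By Example 2.2, this is (3). If (3) holds, the estimate is a product of one-cell estimates on segments, each given by [10, Proposition 3.9]. ∎

For a triangulation with $k+1$ vertices, Theorem 4.2 also shows that the $k$ equations (2.1) cannot be replaced by a sequence of smaller polynomial-exponential systems.

**Remark 4.4.** The proof uses only that the right hand side of (2.1) is a surjective affine function of the parameters. So it also applies to unweighted samples. One fixes the vertices and takes as parameters the positions of sample points inside the cells, at least one in each cell, on any open set where the subdivision remains $\Delta$. In either setting the theorem concerns formulas valid on an open set. It says nothing about the number obtained from one particular sample.

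### 4.2 Comparing subdivisions

For one cell on the line, a single special function serves all configurations. We now show that this fails in higher rank. Recall that the estimate for a subdivision $\Delta'$ is an elementary function of $\vartheta_{\Delta'}$.

**Theorem 4.5.** *Let $\Delta$ be indecomposable and rational, of rank $k\ge2$. Enlarge the class of $(k-1)$-towers by allowing steps of type (S) in $k$ variables in which $\varphi$ is a Taylor expansion of a coordinate of $\vartheta_{\Delta'}$. Here $\Delta'$ may be any regular subdivision of rank $k$ that is not isomorphic to $\Delta$, and it may change from step to step. Then $\hat f_w(x)$ lies in no such tower.*

*Proof.* As in Theorem 4.2, it suffices to show that the new steps preserve freeness. Let $K$ be free, let $a\in K^k$ be the argument, and put $\theta'=\vartheta_{\Delta'}(a)$. Suppose that the resulting field is not free, so that $L$ is algebraic over it. We will show that $\Delta'$ is isomorphic to $\Delta$. Primes denote the objects attached to $\Delta'$.

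If $\Delta'$ is decomposable, then $\vartheta_{\Delta'}$ is built from functions of fewer than $k$ variables, and these preserve freeness. If $J=(D_ja_i)$ is singular, then some $D_b$ with $b\ne0$ kills $a$, contrary to Proposition 3.8. So $\Delta'$ is indecomposable and $J$ is invertible. Hence Section 3 applies to $\Delta'$ and $\theta'$, with $m'=a$, and $L$ is algebraic over $KL'$.

*Step 1: the two solutions differ by a linear map and a translation.* The field $L'$ is not algebraic over $K$, so $K$ is free for $\Delta'$ by Proposition 3.7. The field $KL$ is not free for $\Delta'$, because $G=KLL'$ has transcendence degree $N'-N$ over it. So $L'$ is algebraic over $KL$, and $N'=N=k$.

Both $\omega$ and $\omega'$ therefore identify $\operatorname{Der}(G/K)$ with $G^k$. As in Proposition 3.7, the image of $(\omega,\omega')$ has a constant basis. So each $\omega_\gamma$ is a complex linear combination of the $\omega'_{\gamma'}$, and conversely. For $\gamma$ in a basis of $\Gamma$, write
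$$\nu\,\omega_\gamma=\omega'_{\gamma'}+\sum_jc_j\,\omega'_{\gamma_j'},$$
where $\nu$ is a positive integer, $\gamma',\gamma_j'\in\Gamma'$, and $1,c_1,c_2,\dots$ are linearly independent over $\mathbb Q$.

By Theorem 3.2, each $e^{\theta'\cdot\gamma_j'}$ is algebraic over $K$. Taking logarithmic derivatives, so is $H'^{-1}\gamma_j'$. Hence $\gamma_j'=0$ by Corollary 3.6(1). Theorem 3.2 now shows that $\nu\,\theta\cdot\gamma-\theta'\cdot\gamma'$ and its exponential are algebraic over $K$. We obtain
$$\theta=M\theta'+\kappa,$$
where $M$ is an invertible real matrix with $M^{\mathsf T}(\mathbb Q\Gamma)=\mathbb Q\Gamma'$. The entries of $\kappa$ lie in $\overline K$, and so does $e^{\kappa\cdot\gamma}$ for every $\gamma\in\Gamma$.

*Step 2: the translation is constant.* Let $D$ be any derivation of $\overline K$ over $\mathbb C(m)$. Since $K$ is free, $D$ extends to a derivation of $\overline G$ that kills $L$. By Step 1, both $D\theta'$ and $\omega'(D)$ then have values in $\overline K$. By (3.1),
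$$H'\,D\theta'+\partial^{\omega'(D)}m'=Da .$$
Corollary 3.6(2) shows that $D\theta'$, $\omega'(D)$ and $Da$ vanish. So $D$ kills $a$, $\kappa$ and every $e^{\kappa\cdot\gamma}$.

As $D$ was arbitrary, these elements are algebraic over $\mathbb C(m)$. An algebraic function with algebraic exponential is constant, by Theorem 3.2 with $F_0=\mathbb C$. Hence $\kappa$ is constant. It is real, because $\theta$ and $\theta'$ have real constant terms.

*Step 3: the Laplace transforms agree.* Differentiating $\theta=M\theta'+\kappa$ gives $H'=JHM$. Thus $M^{-\mathsf T}JH$ is symmetric, and Corollary 3.6(3) gives $J=\lambda M^{\mathsf T}$ for a scalar $\lambda$.

The algebraic map $m\mapsto M^{-\mathsf T}a$ therefore has Jacobian $\lambda I$. Its $i$-th coordinate depends only on $m_i$, and hence so does $\lambda$. This holds for each $i$ and $k\ge2$, so $\lambda$ is constant. It is positive because $H'=\lambda M^{\mathsf T}HM$. Integrating twice gives
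$$Z'(\theta')=c\,e^{\theta'\cdot b}\,Z(M\theta'+\kappa)^\lambda\qquad\text{for all }\theta'\in\mathbb R^k,\tag{4.1}$$
with constants $c>0$ and $b\in\mathbb R^k$.

For real $\xi$ and $t\to\infty$, the function $Z(t\xi+\kappa)$ is comparable to $t^{j-d}\exp(t\max\xi\cdot T)$. Here $j$ is the dimension of the set on which $\xi\cdot T$ is maximal. By regularity, every $j$ from $0$ to $d$ occurs. Comparing powers of $t$ in (4.1) gives $\{0,1,\dots,d'\}=\lambda\{0,1,\dots,d\}$. Hence $\lambda=1$.

*Step 4: the isomorphism.* By uniqueness of Laplace transforms, the image of Lebesgue measure under $T'$ equals the image of $c\,e^{\kappa\cdot T}dx$ under $M^{\mathsf T}T+b$. Comparing supports, we get a homeomorphism $g:P\to P'$ with $T'\circ g=M^{\mathsf T}T+b$.

By regularity, the images of the cells under $T$ are exactly the $d$-dimensional sections of $T(P)$ by affine $d$-planes. The same holds for $T'$. So $g$ maps cells affinely onto cells. Its volume factor $c\,e^{\kappa\cdot T}$ is thus constant on each cell, and by continuity it is constant on $P$. Hence $g$ is an isomorphism. ∎

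We close by returning to the questions of the introduction.

**Example 4.6.** The subdivision in Example 1.1 is a triangulation of rank two. By Theorem 4.2, its critical equations cannot be solved by Lambert functions, or by any other smooth functions of one variable. The two-cell subdivisions of $(2,5,7)$ and $(2,5,8)$ have length ratios $3:2$ and $1:1$. By Theorem 4.5, neither estimator can be expressed through the other. Two cells on a line thus give a continuum of mutually irreducible special functions.

For the 14-point sample of [10], the subdivision proposed in [10, Example 4.16] consists of a hexagon, a quadrilateral and two triangles. A function in $W$ is given freely by an affine function on the hexagon and one further value on the quadrilateral. So the subdivision is indecomposable of rank three. Every formula for the estimator on its chamber has width at least three.

## References

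1. V. Aslanyan, Ax–Schanuel type theorems and geometry of strongly minimal sets in differentially closed fields, arXiv:1606.01778.
2. J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.
3. A. Barvinok, *Integer Points in Polyhedra*, European Mathematical Society, 2008.
4. V. K. Beloshapka, Analytic complexity of functions of two variables, *Russ. J. Math. Phys.* 14 (2007). This introduces the notion of complexity used in [21].
5. M. Brion, Points entiers dans les polyèdres convexes, *Ann. Sci. École Norm. Sup.* 21 (1988), 653–663.
6. M. Bronstein, R. M. Corless, J. H. Davenport and D. J. Jeffrey, Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville, *Integral Transforms Spec. Funct.* 19 (2008).
7. G. Casale, Le groupoïde de Galois de $P_1$ et son irréductibilité, *Comment. Math. Helv.* 83 (2008).
8. M. Cule, R. Samworth and M. Stewart, Maximum likelihood estimation of a multi-dimensional log-concave density, *J. R. Stat. Soc. Ser. B* 72 (2010), 545–607.
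9. A. Esterov and G. Gusev, Multivariate Abel–Ruffini, arXiv:1405.1252.
10. A. Grosdos, A. Heaton, K. Kubjas, O. Kuznetsova, G. Scholten and M.-S. Sorea, Exact solutions in log-concave maximum likelihood estimation, arXiv:2003.04840.
11. J. Kirby, The theory of the exponential differential equations of semiabelian varieties, *Selecta Math.* 15 (2009).
12. A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR* 114 (1957).
13. A. Maignan, Solving one and two-dimensional exponential polynomial systems, *Proc. ISSAC 1998*. This treats root counting for the two-equation systems of [10].
14. I. Mező and Á. Baricz, On the generalization of the Lambert W function, *Trans. Amer. Math. Soc.* 369 (2017).
15. K. Nishioka, A note on the transcendency of Painlevé's first transcendent, *Nagoya Math. J.* 109 (1988).
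16. A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen, *Math. Z.* 8 (1920).
17. E. Robeva, B. Sturmfels and C. Uhler, Geometry of log-concave density estimation, *Discrete Comput. Geom.* 61 (2019), arXiv:1704.01910.
18. M. Rosenlicht, On the explicit solvability of certain transcendental equations, *Publ. Math. IHÉS* 36 (1969).
19. M. Rosenlicht, On Liouville's theory of elementary functions, *Pacific J. Math.* 65 (1976), 485–492.
20. R. J. Samworth, Recent progress in log-concave density estimation, *Statist. Sci.* 33 (2018).
21. M. A. Stepanova, Analytic complexity of differential algebraic functions, *Sb. Math.* 210 (2019), 1774–1787.
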